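# A Short Proof of the Minimum Complexity Risk Bound for Weakly Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**— Modha and Masry bounded the risk of the minimum complexity regression estimator by an index of resolvability when the observations are $m$-dependent or exponentially strongly mixing. We give a short, self-contained proof of their theorem that uses no Bernstein inequality, tail probability, or coupling. The excess loss of one observation is first normalized to have exponential moment at most one. A simple recursion carries this property over to the whole sample, up to an exponentially small error, and Jensen's inequality gives the risk bound. Every constant in the bound is improved, and a wider range of penalties is admitted. The rate of convergence for neural networks (with a necessary correction to one constant) and the Bernstein inequalities of Modha and Masry follow as consequences.

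**Index Terms**— Complexity regularization, index of resolvability, strong mixing, exponential moments, neural networks.

## I. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a stationary process in $\mathbb R^d\times\mathbb R$ with bounded $Y_1$. From $Z_1,\dots,Z_N$ we wish to estimate $f^*(x)=E[Y_1\mid X_1=x]$. The error of a candidate $f$ is measured by

$$r(f)=\int (f-f^*)^2\,dP_X,$$

where $P_X$ is the law of $X_1$. A minimum complexity estimator chooses $f$ from a list of models by minimizing the empirical squared error plus a penalty for the size of the model. For independent data, Barron [5], following Barron and Cover [8], bounded its risk by the index of resolvability, which is the best tradeoff between approximation error and penalty available in the list.

The principal result of Modha and Masry [19, Theorem 3.1] extends this bound to dependent data, with $N$ replaced by an effective number of observations $\bar N$. Their proof first establishes a Bernstein inequality for mixing processes. It then applies that inequality twice, once over a net and once to a comparison function, combines the exceptional events, and integrates the resulting tail bound.

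Later oracle inequalities for strongly mixing data also rest on Bernstein inequalities; see Steinwart and Christmann [21], Hang and Steinwart [13], Hang *et al.* [12], and Kengne and Wade [15]. So do the maximal inequalities of Dedecker *et al.* [11], which start from the sharper and harder inequality of Merlevède, Peligrad, and Rio [18]. Other approaches restrict the dependence further. Barrera and Gobet [4] and Kohler *et al.* [16] couple the sample to independent data, which requires absolute regularity. The fast rates of [1] and [2] use concentration theorems for Markov chains and for uniformly mixing processes.

We show that one elementary fact about dependence suffices. Write $P_Nh=N^{-1}\sum_{i=1}^N h(Z_i)$, and let $\bar\alpha$ be the constant in the mixing rate. Then

$$h\le 3\ \text{ and }\ Ee^{h(Z_1)}\le 1\quad\Longrightarrow\quad Ee^{\bar N P_Nh}\le 1+\bar\alpha e^{-2\bar N}.\tag{1}$$

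The simplification comes from normalizing the loss *before* dealing with dependence. The dependent part of the argument then involves no variance and no free parameter, and blocks of unequal length need no separate treatment. The rest of the proof takes place in expectation, so the comparison function needs no concentration inequality.

The individual devices are not new. Splitting a sample into arithmetic progressions is due to Hoeffding [14]. Removing one factor at a time from a product of mixing variables goes back to Volkonskii and Rozanov [22] and was used by Bosq [10]. Both devices appear in [19], as does the passage to a net, which is taken there from McCaffrey and Gallant [17]. For independent data, risk bounds are derived from an exponential moment and Jensen's inequality by Zhang [23] and Barron *et al.* [9], and our normalization is the moment condition of Balázs, György, and Szepesvári [3]. Our contribution is to isolate (1) and to show that it carries this method to the full theorem of [19], with better constants.

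Section II gives the dependence conditions and the application to neural networks. Section III states and proves the main result, Theorem 3.1. Section IV proves (1) and then recovers the Bernstein inequalities. The Appendix proves two deterministic facts about networks. **The entire proof of the main result consists of Section III-C and the proof of Theorem 4.1.**

## II. ESTIMATION WITH NEURAL NETWORKS

### A. Conditions on the Dependence

The strong mixing coefficient [20] is

$$\alpha(j)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_i,\,i\le0),\ B\in\sigma(Z_i,\,i\ge j)\big\}.$$

*Assumption 2.1:* One of the following holds.

- *Condition (m):* The process is $m$-dependent, that is, $\alpha(m+1)=0$. In this case put $k=m+1$ and $\bar\alpha=0$.
- *Condition ($\alpha$):* There are $\bar\alpha,\beta,c>0$ with $\alpha(j)\le\bar\alpha\exp(-cj^\beta)$ for all $j\ge1$. In this case put $k=\lceil(8N/c)^{1/(\beta+1)}\rceil$.

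The effective number of observations of [19] is $\bar N=\lfloor N/k\rfloor$, and we assume $\bar N\ge1$ throughout. Under Condition ($\alpha$) we have $ck^\beta\ge 8N/k\ge8\bar N$. Hence, under either condition,

$$\alpha(k)\le\bar\alpha e^{-8\bar N}.\tag{2}$$

Nothing else about the mixing coefficients will be used.

### B. The Target Functions

*Assumption 2.2:* $Y_1$ takes values in $[a,a+b]$, where $b>0$.

As in [19], $f^*$ denotes a version of the regression function with values in the same interval.

*Assumption 2.3 (Barron [6]):* $X_1$ takes values in $[-1,1]^d$, and on this cube

$$f^*(x)=f^*(0)+\int_{\mathbb R^d}(e^{iw\cdot x}-1)\tilde f(w)\,dw,\qquad\text{where}\quad\int_{\mathbb R^d}\|w\|_1|\tilde f(w)|\,dw\le C'.$$

Fix $C\ge\max\{1,2C'\}$. The factor $2$ is explained in Remark 2.1.

### C. The Networks

*Assumption 2.4:* The function $\phi:\mathbb R\to[0,1]$ is Lipschitz with constant $D_1\ge1$. For some $D_2\ge1$ and $D_3>0$ it satisfies $|\phi(u)-1_{\{u>0\}}|\le D_2|u|^{-D_3}$ for all $u\ne0$.

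Put $\tau_0=\max\{1,(b+3)/(2e)-1\}$ and $\tau_n=4\tau_0\sqrt n\,(2D_2\sqrt n)^{1/D_3}$ for $n\ge1$. Let $F_n$ consist of the functions

$$x\mapsto\operatorname{clip}\Big(c_0+\sum_{i=1}^n c_i\,\phi(a_i\cdot x+b_i)\Big),$$

where clip is the projection onto $[a,a+b]$ and the $\gamma_n=n(d+2)+1$ parameters satisfy

$$c_0\in[a,a+b],\qquad\sum_{i=1}^n|c_i|\le C,\qquad\max_i\|a_i\|_1\le\tau_n,\qquad\max_i|b_i|\le\tau_n.\tag{3}$$

### D. The Estimator and Its Rate of Convergence

Fix $D_4\ge1/2$ and an integer $\kappa\ge\lceil\sqrt{\bar N}\rceil$. Put

$$\varepsilon=\bar N^{-D_4},\qquad H_n=\gamma_n\ln(8e\tau_n/\varepsilon),\qquad L_n=H_n+2\ln(n+1).$$

Let $(\hat n,\hat f_N)$ minimize

$$\frac1N\sum_{i=1}^N(Y_i-f(X_i))^2+\lambda\frac{L_n}{\bar N}\tag{4}$$

over $1\le n\le\kappa$ and $f\in F_n$.

**Theorem 2.1 (Rate of Convergence):** Let Assumptions 2.1–2.4 hold, and let $\lambda>b^2/2$ and $\bar N\ge2$. Then

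$$E\,r(\hat f_N)\le\tilde K\sqrt{\frac{\ln\bar N}{\bar N}},$$

where $\tilde K$ does not depend on $N$ or $\kappa$.

*Proof:* By Lemma A1, Theorem 3.1 applies with $\delta=4D_1C\varepsilon$. It remains to bound the index of resolvability (5).

Put $s=\sqrt{(\ln\bar N)/\bar N}<1$ and $n=\lceil1/s\rceil\le2/s$. Then $n\le\lceil\sqrt{\bar N}\rceil\le\min\{\kappa,\bar N\}$. The first inequality is clear for $\bar N\ge3$, and both of its sides equal $2$ for $\bar N=2$. Since $\tau_n=\tau_1n^p$ with $p=(D_3+1)/(2D_3)$, we have

$$L_n\le K_1n\ln\bar N,\qquad K_1=(d+3)\big(\log_2(8e\tau_1)+p+D_4\big)+4.$$

Lemma A2 now gives $R_N\le 2C^2/n+\lambda K_1ns^2\le(2C^2+2\lambda K_1)s$. Also $\varepsilon\le2s$ and $1/\bar N\le s$. The result follows from (6) with

$$\tilde K=\Big(1-\frac{b^2}{2\lambda}\Big)^{-2}\big(2C^2+2\lambda K_1+32bD_1C+\lambda\bar\alpha\big).\qquad\square$$

### E. Discussion

*Remark 2.1:* Theorem 2.1 of [19] is stated for $\lambda>5b^2/3$ and $C=\max\{1,C'\}$. That value of $C$ is too small, even for independent data. Let $d=1$, let $X_1$ be uniform on $\{-1,1\}$, and let $Y_1=f^*(X_1)\in[-1,1]$, where $f^*(x)=2\int_0^1\sin(wx)\,dw$. Assumption 2.3 holds with $\tilde f(w)=-i\operatorname{sgn}(w)1_{\{|w|\le1\}}$ and $C'=1$, and

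$$f^*(1)-f^*(-1)=4(1-\cos1)>1.8.$$

If $C=1$, every network has $|f(1)-f(-1)|\le1$, and hence $r(f)>0.16$.

Doubling $C'$, in agreement with [6], repairs the statement. The condition $C\ge2C'$ enters only through Lemma A2. For any $C\ge1$, our proof gives the rate whenever $\inf_{f\in F_n}r(f)=O(1/n)$, which is the approximation bound that [19] imports from [7]. The main theorem is unaffected.

## III. THE ABSTRACT RISK BOUND

### A. Models and Complexities

Let $B_X$ be the support of $X_1$. Fix an integer $\kappa\ge1$ and a number $\delta\ge0$.

*Assumption 3.1:* For $1\le n\le\kappa$, $F_n$ is a nonempty class of measurable functions from $B_X$ to $[a,a+b]$. It has a finite subset $T_n$, with $\ln\#T_n\le H_n$, such that every $f\in F_n$ is within $\delta$ of some member of $T_n$ in the supremum norm.

The complexity of the $n$th model is $L_n=H_n+2\ln(n+1)$.

Assumptions 3.1 and 3.2 of [19] imply this assumption. In the notation of that paper, take $F_n=\{f_{(n,\nu)}:\nu\in S_n\}$, take the functions indexed by the net $T_n(\varpi_n^{-1}(\delta))$ as the finite subset, and take $H_n=L_n(\varpi_n^{-1}(\delta))$. Our $L_n$ is then the description complexity defined there.

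### B. The Estimator and the Index of Resolvability

Let $(\hat n,\hat f_N)$ minimize (4) over $1\le n\le\kappa$ and $f\in F_n$. As in [19], the minimizer is understood to exist and to be chosen measurably. The index of resolvability is

$$R_N=\min_{1\le n\le\kappa}\ \inf_{f\in F_n}\Big\{r(f)+\lambda\frac{L_n}{\bar N}\Big\}.\tag{5}$$

**Theorem 3.1:** Let Assumptions 2.1, 2.2, and 3.1 hold. Let $\lambda>b^2/2$ and put $q=1-b^2/(2\lambda)$. Then

$$q^2\,E\,r(\hat f_N)\le R_N+4b\delta+\frac{\lambda\bar\alpha e^{-2\bar N}}{\bar N}.\tag{6}$$

In particular, let $\lambda>5b^2/3$, $\eta=b^2/(\lambda-2b^2/3)$, and $\tilde\alpha=1+4e^{-2}\bar\alpha$. Then

$$E\,r(\hat f_N)\le\frac{1+\eta}{1-\eta}R_N+\frac{6b\delta}{1-\eta}+\frac{4\tilde\alpha\lambda}{(1-\eta)\bar N}.\tag{7}$$

Inequality (7) is Theorem 3.1 of [19], under both dependence conditions. Here the penalty is divided by $\bar N$, as specified in [19, Remark 2.1]. The constant $\tilde\alpha$ is the one produced by the proof of [19, Lemma 4.2] and quoted in [12], and it equals $1$ under Condition (m).

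### C. Proof of Theorem 3.1

For measurable $f:B_X\to[a,a+b]$, define the excess loss and its normalized form by

$$g_f(x,y)=(y-f(x))^2-(y-f^*(x))^2,\qquad h_f=\frac{q^2r(f)-g_f}{\lambda}.$$

With $\Delta=f(X_1)-f^*(X_1)$ and $\xi=Y_1-f^*(X_1)$, we have $g_f(Z_1)=\Delta^2-2\Delta\xi$. Since $E[\xi\mid X_1]=0$, it follows that $Eg_f(Z_1)=E\Delta^2=r(f)$.

We use Hoeffding's lemma [14]: a centered variable $\xi$ confined to an interval of length $b$ satisfies $Ee^{t\xi}\le e^{t^2b^2/8}$ for all real $t$. (The second derivative of $\ln Ee^{t\xi}$ is the variance of a law on that interval, and so is at most $b^2/4$.)

*Lemma 3.1:* $h_f\le2$ and $Ee^{h_f(Z_1)}\le1$.

*Proof:* Both $r(f)$ and $|g_f|$ are at most $b^2$, and $b^2/\lambda=2(1-q)$ with $0<q<1$. Hence $h_f\le2(1-q)(1+q^2)\le2$.

Next, put $u=q\Delta^2/\lambda$. Then $u\ge0$ and $1-u/2\ge q$. Hoeffding's lemma, applied given $X_1$ with $t=2\Delta/\lambda$, yields

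$$E\big[e^{-g_f(Z_1)/\lambda}\,\big|\,X_1\big]\le\exp\Big(-\frac{\Delta^2}{\lambda}+\frac{b^2\Delta^2}{2\lambda^2}\Big)=e^{-u}\le1-u+\frac{u^2}2\le1-qu.$$

Taking expectations gives $Ee^{-g_f(Z_1)/\lambda}\le1-q^2r(f)/\lambda\le e^{-q^2r(f)/\lambda}$. $\square$

Now define the bounded random variable

$$W=\max_{1\le n\le\kappa}\ \max_{f\in T_n}\ \big(\bar NP_Nh_f-L_n\big).$$

By Lemma 3.1, the implication (1), proved below as Theorem 4.1, applies to each $h_f$. Together with Jensen's inequality and $\sum_n\#T_n\,e^{-L_n}\le\sum_{n\ge1}(n+1)^{-2}<1$, it gives

$$e^{EW}\le Ee^W\le\sum_{n=1}^\kappa\sum_{f\in T_n}e^{-L_n}Ee^{\bar NP_Nh_f}\le1+\bar\alpha e^{-2\bar N}.$$

Therefore $EW\le\bar\alpha e^{-2\bar N}$. For any fixed $n\le\kappa$ and $f\in F_n$,

$$\begin{aligned}
q^2r(\hat f_N)&=P_Ng_{\hat f_N}+\lambda P_Nh_{\hat f_N}\\
&\overset{(a)}{\le}P_Ng_{\hat f_N}+\lambda\frac{L_{\hat n}+W}{\bar N}+4b\delta\\
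&\overset{(b)}{\le}P_Ng_f+\lambda\frac{L_n+W}{\bar N}+4b\delta.
\end{aligned}$$

In (a), we replace $\hat f_N$ in the second term by a member of $T_{\hat n}$ within $\delta$ of it, and use the definition of $W$. The replacement changes $g$, and hence its mean $r$, by at most $2b\delta$, so it changes $\lambda h$ by at most $4b\delta$. Step (b) holds because $(\hat n,\hat f_N)$ minimizes (4).

Take expectations, use $EP_Ng_f=r(f)$, and take the infimum over $n$ and $f$. This proves (6).

If $\lambda>5b^2/3$, then $q^2\ge1-b^2/\lambda\ge1-\eta>0$. Since also $\bar\alpha e^{-2\bar N}\le\tilde\alpha$, inequality (7) follows from (6) term by term. $\square$

## IV. EXPONENTIAL INEQUALITIES FOR DEPENDENT PROCESSES

In this section, the stationary process $\{Z_i\}$ may take values in any measurable space.

**Theorem 4.1:** Let Assumption 2.1 hold. Let $h$ be a real measurable function with $h(Z_1)\le3$ a.s. and $Ee^{h(Z_1)}\le1$. Then

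$$Ee^{\bar NP_Nh}\le1+\bar\alpha e^{-2\bar N}.$$

*Proof:* Split $\{1,\dots,N\}$ into its $k$ residue classes modulo $k$. Each class has $\bar N$ or $\bar N+1$ elements. Fix one class, list the corresponding variables $e^{h(Z_i)}$ in time order as $G_1,G_2,\dots$, and put $M_l=G_1\cdots G_l$.

The variables $M_l\in[0,e^{3l}]$ and $G_{l+1}\in[0,e^3]$ are separated by $k$ time steps. Writing each as the integral of the indicators of its level sets gives

$$\operatorname{Cov}(M_l,G_{l+1})=\int_0^{e^{3l}}\!\!\int_0^{e^3}\operatorname{Cov}\big(1_{\{M_l>s\}},1_{\{G_{l+1}>t\}}\big)\,dt\,ds\le e^{3l+3}\alpha(k).$$

Since $EG_{l+1}\le1$, we obtain the recursion

$$EM_{l+1}\le EM_l+e^{3l+3}\alpha(k).$$

It starts from $EM_1\le1$ and runs for at most $\bar N$ steps. Let $V_j$ be the sum of $h(Z_i)$ over the $j$th class. By (2) and the inequalities $1\le\bar N\le e^{\bar N-1}$,

$$Ee^{V_j}\le1+\bar Ne^{3\bar N+3}\,\bar\alpha e^{-8\bar N}\le1+\bar\alpha e^{-2\bar N}.$$

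Finally, $\bar NP_Nh=(\bar N/N)\sum_{j=1}^kV_j$ is a convex combination of $V_1,\dots,V_k$ and $0$, because $k\bar N\le N$. Convexity of the exponential gives the result. $\square$

This completes the proof of Theorem 3.1. The Bernstein inequalities [19, Theorems 4.2 and 4.3] were not needed for it, but they also follow from Theorem 4.1, with $1+\bar\alpha e^{-2\bar N}\le\tilde\alpha$ as the leading factor.

*Corollary 4.1:* Let Assumption 2.1 hold. Let $\psi$ be measurable, with $|\psi(Z_1)|\le d_1$ a.s., $E\psi(Z_1)=0$, and $E\psi(Z_1)^2=\sigma^2$. For all $\tau\in\mathbb R$, $0<\zeta_1<1/d_1$, and $\zeta_2>0$,

$$P\Big\{P_N\psi\ge\frac{\tau}{3\zeta_1\bar N}+\frac{3\zeta_1\sigma^2}{2(1-\zeta_1d_1)}\Big\}\le(1+\bar\alpha e^{-2\bar N})\,e^{-\tau},$$

$$P\{P_N\psi\ge\zeta_2\}\le(1+\bar\alpha e^{-2\bar N})\exp\Big(-\frac{\bar N\zeta_2^2}{2(\sigma^2+\zeta_2d_1/3)}\Big).$$

*Proof:* For $0<t<3/d_1$, put $v=t^2\sigma^2/(2(1-td_1/3))$. Expanding the exponential and using $j!\ge2\cdot3^{j-2}$ for $j\ge2$ gives $Ee^{t\psi(Z_1)}\le1+v\le e^v$. Thus Theorem 4.1 applies to $h=t\psi-v$, and Markov's inequality gives

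$$P\{\bar N(tP_N\psi-v)\ge\tau\}\le(1+\bar\alpha e^{-2\bar N})e^{-\tau}.$$

The first claim is the case $t=3\zeta_1$. The second is trivial if $\sigma=0$. Otherwise take $t=\zeta_2/(\sigma^2+\zeta_2d_1/3)$, for which $v=t\zeta_2/2$, and take $\tau=\bar Nt\zeta_2/2$. $\square$

## APPENDIX

The two lemmas below are used only for Theorem 2.1, and the notation is that of Section II. They are versions of results of Barron [6], [7]. The first proof is the standard volume argument. The second is Barron's argument, which uses Maurey's sampling method.

*Lemma A1:* Under Assumption 2.4, the network classes $F_n$ satisfy Assumption 3.1 on $[-1,1]^d$ with $\delta=4D_1C\varepsilon$ and $H_n=\gamma_n\ln(8e\tau_n/\varepsilon)$.

*Proof:* The parameter set (3) is a translate of the unit ball of the norm

$$\max\Big\{\frac{2|c_0|}{b},\ \frac1C\sum_{i=1}^n|c_i|,\ \max_i\frac{\|a_i\|_1}{\tau_n},\ \max_i\frac{|b_i|}{\tau_n}\Big\}$$

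on $\mathbb R^{\gamma_n}$. Put $s=\varepsilon/\tau_n\le1$, and choose a maximal subset of (3) whose points are more than $s$ apart. It is an $s$-net. Comparing the volumes of balls of radii $s/2$ and $1+s/2$ shows that it has at most $(1+2/s)^{\gamma_n}\le e^{H_n}$ points.

Two networks whose parameters are within $s$ differ on the cube by at most

$$bs/2+Cs+2CD_1\tau_ns\le(e/2+C/4+2CD_1)\,\varepsilon\le4D_1C\varepsilon,$$

where we used $\tau_n\ge4\tau_0\ge\max\{4,b/e\}$ and $C,D_1\ge1$. $\square$

*Lemma A2:* Under Assumptions 2.2–2.4, with $C\ge2C'$, some $f\in F_n$ has $r(f)\le2C^2/n$.

*Proof:* Put $C_0=\int\|w\|_1|\tilde f(w)|\,dw$. If $C_0=0$, then $f^*$ is constant and belongs to $F_n$, so assume $C_0>0$. For $w\ne0$ and $x$ in the cube, the fundamental theorem of calculus gives

$$e^{iw\cdot x}-1=i\|w\|_1\sum_{\sigma=\pm1}\sigma\int_0^1e^{i\sigma\|w\|_1t}\,1_{\{\sigma w\cdot x/\|w\|_1>t\}}\,dt.$$

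Independently draw $w$ with density $\|w\|_1|\tilde f(w)|/C_0$, a uniform sign $\sigma$, and $U$ uniform on $[0,1]$. Put

$$V=\frac{\sigma w}{\|w\|_1},\qquad A=2C_0\operatorname{Re}\Big(i\sigma e^{i\sigma\|w\|_1U}\frac{\tilde f(w)}{|\tilde f(w)|}\Big).$$

Then $\|V\|_1=1$ and $|A|\le C$, and Assumption 2.3 becomes

$$f^*(x)=f^*(0)+E\big[A\,1_{\{V\cdot x>U\}}\big].$$

Replace the indicator by $\phi(\tau_n(V\cdot x-U))$. The two always differ by at most $1$. The event $|V\cdot x-U|\le1/(4\sqrt n)$ has probability at most $1/(2\sqrt n)$, and outside it they differ by at most $D_2(4\sqrt n/\tau_n)^{D_3}\le1/(2\sqrt n)$. The expectation therefore changes by at most $C/\sqrt n$.

Take $n$ independent copies $(A_j,V_j,U_j)$ and form

$$f^*(0)+\frac1n\sum_{j=1}^nA_j\,\phi\big(\tau_n(V_j\cdot x-U_j)\big).$$

Its parameters satisfy (3). As an estimate of $f^*(x)$, it has squared bias at most $C^2/n$ and variance at most $C^2/n$ at every $x$ in the cube. Integrating with respect to $P_X$ shows that some realization has error at most $2C^2/n$. Clipping does not increase the error. $\square$

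## REFERENCES

[1] P. Alquier and W. Kengne, "Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds," arXiv:2410.21702, 2024.

[2] P. Alquier, X. Li, and O. Wintenberger, "Prediction of time series by statistical learning: General losses and fast rates," *Dependence Modeling*, vol. 1, pp. 65–93, 2013.

[3] G. Balázs, A. György, and C. Szepesvári, "Chaining bounds for empirical risk minimization," arXiv:1609.01872, 2016.

[4] D. Barrera and E. Gobet, "Generalization bounds for nonparametric regression with β-mixing samples," arXiv:2108.00997, 2021.

[5] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed. Dordrecht: Kluwer, 1991, pp. 561–576.

[6] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

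[7] A. R. Barron, "Approximation and estimation bounds for artificial neural networks," *Machine Learning*, vol. 14, pp. 115–133, 1994.

[8] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[9] A. R. Barron, C. Huang, J. Q. Li, and X. Luo, "The MDL principle, penalized likelihoods, and statistical risk," in *Festschrift in Honor of Jorma Rissanen*. Tampere, 2008.

[10] D. Bosq, "Inégalité de Bernstein pour les processus stationnaires et mélangeants. Applications," *C. R. Acad. Sci. Paris*, ser. A, vol. 281, pp. 1095–1098, 1975.

[11] J. Dedecker, M. Kroll, F. Merlevède, and M. Wendler, "The empirical process of strongly mixing data," arXiv:2612.26461, 2026.

[12] H. Hang, Y. Feng, I. Steinwart, and J. A. K. Suykens, "Learning theory estimates with observations from general stationary stochastic processes," arXiv:1605.02887, 2016.

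[13] H. Hang and I. Steinwart, "Fast learning from α-mixing observations," *J. Multivariate Anal.*, vol. 127, pp. 184–199, 2014.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[15] W. Kengne and M. Wade, "Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality," arXiv:2406.08321, 2024.

[16] M. Kohler, A. Krzyżak, and V. Molinero Römer, "Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent," arXiv:2608.25718, 2026.

[17] D. F. McCaffrey and A. R. Gallant, "Convergence rates for single hidden layer feedforward networks," *Neural Networks*, vol. 7, pp. 147–158, 1994.

[18] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*, 2009; arXiv:1202.4777.

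[19] D. S. Modha and E. Masry, "Minimum complexity regression estimation with weakly dependent observations," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2133–2145, 1996.

[20] M. Rosenblatt, "A central limit theorem and a strong mixing condition," *Proc. Nat. Acad. Sci.*, vol. 42, pp. 43–47, 1956.

[21] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," in *Advances in Neural Information Processing Systems 22*, 2009, pp. 1768–1776.

[22] V. A. Volkonskii and Yu. A. Rozanov, "Some limit theorems for random functions. I," *Theory Probab. Appl.*, vol. 4, pp. 178–197, 1959.

[23] T. Zhang, "Information-theoretic upper and lower bounds for statistical estimation," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1307–1321, 2006.
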